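# Optimal transport maps from duality gaps, without strong convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Makkuva, Taghvaei, Lee and Oh (2020) learn the optimal transport map $\nabla g_0$ by solving a minimax problem over two convex functions. They bound the squared error of the learned map by a multiple of the duality gap, provided that the learned potential is strongly convex. Recent bounds dispense with strong convexity, but in $L^2$ they give only the square root of the gap. We prove a bound that is linear in the gap and requires no convexity or smoothness of the learned functions. For smooth sources such as the Gaussian, and for each $p\in[1,2]$, the squared $L^p$ error is controlled by the $L^{p/(2-p)}$ norm of the Laplacian $\Delta g_0$ and a moment term. The numerical constant depends neither on the dimension nor on $p$. For $p<2$ the moment term disappears near the solution, and we prove a matching lower bound for every bounded target that is discrete or has a density. This determines the condition number of the minimax problem, instance by instance, up to universal constants.

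## 1 Introduction

Many methods for learning the optimal transport map from a source $Q$ to a target $P$ train two networks against each other. One represents a dual potential $f$ and the other a map $\nabla g$. Training ends with a positive duality gap $\epsilon$, and one wants to know what this gap says about the distance from $\nabla g$ to the optimal map $\nabla g_0$.

Makkuva et al. (2020) showed that the squared $L^2$ distance is $O(\epsilon/\alpha)$ when $f$ is $\alpha$-strongly convex. This hypothesis concerns the output of training, and input convex networks do not enforce it. For a fixed $\alpha$ it also prevents the gap from tending to zero unless $\nabla g_0$ is Lipschitz. Mérigot (2026), Ford (2026), Ruan (2026) and Wang & Wang (2026) obtained bounds with no such hypothesis, at the slower rate $\sqrt\epsilon$ at best. That rate is optimal for the worst target, but it does not tell us which targets are hard.

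We show that the answer is given by the Laplacian of the *true* potential. For $1\le p\le2$ and $m=p/(2-p)$, Theorem 3.1 states that

$$\|\nabla g-\nabla g_0\|_{L^p(Q)}^2\le C\big(\|\Delta g_0\|_{L^m(Q)}+\text{moment term}\big)\,\epsilon ,$$

with a universal constant $C$. Thus the mean of $\Delta g_0$ governs the $L^1$ error and its maximum governs the $L^2$ error. The mean is finite even for discontinuous maps. Theorem 3.5 shows that $\|\Delta g_0\|_{L^m(Q)}$ is the correct factor for each individual target in a broad class.

The main idea is that a wrong map with a small gap forces a dual potential to bend sharply. We measure this bending by running a diffusion for a time that depends on the starting point, and compare it with the bending of $g_0$. The comparison costs a multiple of the very error we want to bound. Averaging over time scales makes this multiple small enough to absorb.

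**Notation.** Throughout, $Y\sim Q$, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_p$ is the norm of $L^p(Q)$. The convex conjugate of $f$ is $f^*$, and $\mathtt{CVX}(Q)$ is the set of convex functions in $L^1(Q)$. The Laplacian of a finite convex function $v$ is a nonnegative measure. With $q$ the density of $Q$, we put $\|\Delta v\|_1=\int q\,d\Delta v$. For $m>1$, $\|\Delta v\|_m$ is the $L^m(Q)$ norm of the Lebesgue density of $\Delta v$, and it is $+\infty$ if $\Delta v$ has a singular part. The letter $C$ denotes universal constants.

## 2 Background on optimal transport and duality gaps

Let $P$ and $Q$ be distributions on $\mathbb R^d$ with finite second moments, and let $Q$ have a density. By Brenier's theorem (Villani, 2003, Theorem 2.12), the optimal map for the quadratic cost is $T=\nabla g_0$, where $g_0$ is convex and $T_\#Q=P$. We call $g_0$ a Brenier potential. Makkuva et al. (2020, Theorem 3.3) recover it from the problem

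$$\sup_{\substack{f\in\mathtt{CVX}(P)\\ f^*\in L^1(Q)}}\ \inf_{g\in\mathtt{CVX}(Q)}\ -\mathbb E_P f-\mathbb E\big[\langle Y,\nabla g(Y)\rangle-f(\nabla g(Y))\big]. \tag{1}$$

Write $S=\nabla g$ and $D_f(x,y)=f(x)+f^*(y)-\langle x,y\rangle\ge0$. As computed in their Appendix B, the suboptimalities of the inner and outer problems are

$$\epsilon_1=\mathbb E\,D_f(S(Y),Y),\qquad \epsilon_2=\mathbb E\,D_f(T(Y),Y).$$

The duality gap is $\epsilon=\epsilon_1+\epsilon_2$.

These formulas make sense without convexity. We call $(f,S)$ *admissible* if $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is Borel, $S\in L^2(Q;\mathbb R^d)$, and $f\circ T$, $f\circ S$ and $f^*$ belong to $L^1(Q)$. With $\bar P=\frac12(P+S_\#Q)$, the gap of an admissible pair is

$$\epsilon=2\big(\mathbb E_{\bar P}f+\mathbb E_Qf^*\big)-\mathbb E\langle Y,S(Y)+T(Y)\rangle. \tag{2}$$

**Theorem 2.1** (Makkuva et al., 2020, Theorem 3.6). *If $f$ is $\alpha$-strongly convex, then $\|\nabla g-T\|_2^2\le 4\epsilon/\alpha$.*

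**Remark 2.2.** The constant is printed there as $2/\alpha$. The proof gives $4/\alpha$, which is attained by $P=Q=\mathcal N(0,1)$, $f(x)=(x-s)^2/2$ and $\nabla g(y)=y+2s$. Note also that $\nabla f^*$ is $1/\alpha$-Lipschitz. Applying the theorem with $g=f^*$ shows that the gap can tend to zero at fixed $\alpha$ only if $T$ is $1/\alpha$-Lipschitz.

Two kinds of estimates are known without strong convexity of a learned potential. If $T$ is Lipschitz and $f$ is the *exact* potential $g_0^*$, a linear bound follows from an argument of Ambrosio (Gigli, 2011; Li & Nochetto, 2021). For arbitrary bounded targets and bounded, compactly supported source densities, Mérigot (2026) and Ford (2026) bound the $p$-th power of the $L^p$ error by the square root of the primal or dual gap. See also Cazelles et al. (2026). We compare with these results in Remark 3.4 and discuss other work in Appendix C.

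## 3 A curvature bound for the learned transport map

Our structural assumption concerns only the source, which in generative modeling is chosen by the user.

**Assumption A.** The density of $Q$ is $q=e^{-V}$, where $V\in C^\infty(\mathbb R^d)$, $\nabla V\in L^2(Q)$, and $\nabla^2V\succeq-\rho I$ for some $\rho\ge0$.

Examples are nondegenerate Gaussians, finite Gaussian mixtures with a common covariance, product logistic laws, and Student laws with finite variance. In the last two cases $\nabla V$ is bounded.

**Theorem 3.1.** *Let Assumption A hold, let $p\in[1,2]$, and put $m=p/(2-p)\in[1,\infty]$. For every admissible pair $(f,S)$,*

$$\|S-T\|_p^2\le C\Big[\|\Delta g_0\|_m+\big(\|\nabla V\|_{2m}+\sqrt\rho\big)\big(\|S\|_{2m}+\|T\|_{2m}\big)\Big]\,(\epsilon_1+\epsilon_2), \tag{3}$$

*whenever the norms on the right are finite. The constant $C$ does not depend on $d$, $p$, $P$, $Q$, $f$ or $S$.*

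*Proof sketch.* Let $\phi$ be the Brenier potential from $Q$ to $\bar P$. Both $S(y)$ and $T(y)$ are approximate subgradients of $\phi$ at $y$. Along a diffusion started at $y$, the mean of $\phi$ therefore grows by about $\sqrt t\,|S(y)-T(y)|$ in time $t$, up to the gap. This growth is an integral of $\Delta\phi$ against an occupation density. Since $\Delta\phi\ge0$, the density may be replaced by any majorant. We construct a majorant with a small gradient and integrate by parts to replace $\Delta\phi$ by $\Delta g_0$. The full proof is in Appendix A. ∎

**Remark 3.2.** For $p=1$ the right side of (3) is always finite, because $\|\Delta g_0\|_1=\mathbb E\langle\nabla V(Y),T(Y)\rangle$ by (7) below. This case covers every target with a second moment. Since $S$ need not be the gradient of a convex function, the theorem also covers the training algorithm of Makkuva et al., which relaxes the convexity of $g$.

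If $\nabla V$, $\Delta g_0$, $S$ and $T$ are bounded, the case $p=2$ gives the linear $L^2$ rate of Theorem 2.1 for an arbitrary $f$. A Gaussian source costs a logarithmic factor, which Section 4 shows to be necessary.

**Corollary 3.3.** *Let $Q=\mathcal N(0,I_d)$, $\|\Delta g_0\|_\infty\le\Lambda$, and $|S|,|T|\le R$. If $0<\epsilon\le R$, then*

$$\|S-T\|_2^2\le C\Big(\Lambda+R\sqrt{d+\log(R/\epsilon)}\Big)\,\epsilon .$$

*Proof.* Take $m=\max\{1,\log(R/\epsilon)\}$, so that $p/2=m/(m+1)$. Since $\|\nabla V\|_{2m}\le\sqrt{d+2m}$, Theorem 3.1 gives $\|S-T\|_p^2\le K\epsilon$ with $K=C(\Lambda+R\sqrt{d+2m})$. We may assume $K\ge4R$. Then

$$\|S-T\|_2^2\le(2R)^{2-p}(K\epsilon)^{p/2}\le K\epsilon\,(R/\epsilon)^{1/(m+1)}\le eK\epsilon .\qquad∎$$

**Remark 3.4.** In our notation, the worst-case bounds recalled in Section 2 read $\|S-T\|_p^2\lesssim\epsilon^{1/p}$. For $p>1$, Theorem 3.1 raises the exponent from $1/p$ to $1$ as soon as $\Delta g_0\in L^m(Q)$ and the moments are finite. For $p<2$ this does not require $T$ to be Lipschitz. On the other hand, those bounds and Theorem 2.1 allow rough source densities, which we do not treat.

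### 3.1 The condition number of the minimax problem

We next show that $\|\Delta g_0\|_m$ is the right quantity in (3). Fix $p\in[1,2)$. Define the *condition number* $\kappa_p(P,Q)\in[0,\infty]$ as the infimum of all $k>0$ for which there is a $\delta>0$ with the following property:

$$\|\nabla g-T\|_p^2\le k\,\epsilon$$

for every pair $(f,g)$ that is feasible in (1) and satisfies $\epsilon\le\delta$ and $\|\nabla g-T\|_{2m}\le\delta$.

**Theorem 3.5.** *Let Assumption A hold, let $p\in[1,2)$ and $m=p/(2-p)$, and suppose that $\nabla V,T\in L^{2m}(Q)$.*

1. *We have $\kappa_p(P,Q)\le C\|\Delta g_0\|_m$. For $p=1$ one can take $C=4\pi$.*
2. *Suppose that $P$ is the sum of an absolutely continuous measure and an atomic measure, either of which may vanish. Suppose also that $P$ has bounded support or that $\Delta g_0$ has no singular part. Then*
$$\kappa_p(P,Q)\ge\tfrac1{12}\|\Delta g_0\|_m .$$

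For the targets in part 2, a linear bound therefore holds near the solution if and only if $\Delta g_0\in L^m(Q)$, with the convention of Section 1. The lower bound uses only pairs with $f=g^*$, so solving the inner problem exactly does not help. The proof is in Appendix B.

### 3.2 An explicit bound for the Gaussian source

The value of $C$ that our proof gives for general $p$ is far too large for numerical use. For a Gaussian source and $p=1$, a rotation can replace the diffusion, and the resulting bound is explicit.

**Proposition 3.6.** *Let $Q=\mathcal N(0,I_d)$, let $(f,S)$ be admissible, and put $w=\frac12\mathbb E\langle Y,S(Y)+T(Y)\rangle$. Then*

$$\|S-T\|_1^2\le2\pi\epsilon\,(w+\epsilon/4).$$

*Proof.* Let $G$ be an independent copy of $Y$. Put $X=S(Y)$ if $\langle S(Y)-T(Y),G\rangle>0$, and $X=T(Y)$ otherwise. Then $X\sim\bar P$, $\mathbb E\langle X,Y\rangle=w$, and $\mathbb E\langle X,G\rangle=\|S-T\|_1/\sqrt{2\pi}$. For every $\theta$, the vector $Y\cos\theta+G\sin\theta$ has law $Q$. The Fenchel–Young inequality and (2) give

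$$w\cos\theta+\frac{\|S-T\|_1}{\sqrt{2\pi}}\sin\theta\le\mathbb E_{\bar P}f+\mathbb E_Qf^*=w+\frac\epsilon2 .$$

Maximize over $\theta$ and square. ∎

## 4 Examples

In this section $Q$ is a standard Gaussian, so that $\|\Delta g_0\|_1=\mathbb E\langle Y,T(Y)\rangle$.

**Gaussian to Gaussian.** Let $P=\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$. By Theorem 3.5, $\kappa_p$ is within universal factors of $\operatorname{tr}\Sigma^{1/2}$ for every $p<2$. The inverse strong convexity constant of the exact potential is only $\|\Sigma^{1/2}\|_{\rm op}$. Hence Theorem 2.1 becomes false if $\alpha$ is read off the exact potential instead of the learned one. For $\Sigma=I_d$ it fails by a factor of order $d$.

**Gaussian to a mixture.** Let $d=1$ and $P=\frac12\mathcal N(-a,1)+\frac12\mathcal N(a,1)$. Here $T'(0)=e^{a^2/2}$, so Theorem 2.1 applies to vanishing gaps only with $1/\alpha\ge e^{a^2/2}$. In contrast, $\kappa_1\le4\pi\sqrt{1+a^2}$.

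**Gaussian to a discrete target.** Let $P$ consist of $N\ge2$ atoms in the centered ball of radius $R$. Then $\kappa_1\le4\pi R\sqrt{2\log N}$ in every dimension. Since $\Delta g_0$ is singular and nonzero, $\kappa_p=\infty$ for all $p\in(1,2)$.

**The moment term is needed.** Let $d=1$ and $P=\delta_0$, so that $\Delta g_0=0$. Take $g(y)=R(y-s)_+$ with $s>0$, and $f=g^*$. With $\beta=Q(Y>s)$ we have $\epsilon=\mathbb E g(Y)\le R\beta/s$, and hence

$$\|\nabla g-T\|_p^2\ge Rs\,\beta^{1/m}\epsilon .$$

For $p<2$ and $s=\sqrt m$, the factor is at least a universal multiple of $R\sqrt m$, which matches the moment term in (3). For $p=2$ and $s\to\infty$ we have $s\sim\sqrt{2\log(R/\epsilon)}$, which matches Corollary 3.3.

## 5 Conclusion

For smooth sources, a linear error bound for the minimax problem does not need strong convexity of the learned potential. It needs integrability of the Laplacian of the true potential, and the corresponding norm is the condition number up to universal factors. We do not know whether the lower bound extends to targets with a singular continuous part, such as targets on curved submanifolds. It would also be useful to find a moderate value of the constant for $p>1$.

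## References

- Alberti, G. Rank one property for derivatives of functions with bounded variation. *Proc. Roy. Soc. Edinburgh A* 123, 1993.
- Bakry, D., Gentil, I., and Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- Berman, R. J. Convergence rates for discretized Monge–Ampère equations and quantitative stability of optimal transport. *Found. Comput. Math.* 21, 2021.
- Block, A., Dagan, Y., Golowich, N., and Rakhlin, A. Smoothed online learning is as easy as statistical learning. *COLT*, 2022.
- Carlier, G., Delalande, A., and Mérigot, Q. Quantitative stability of the pushforward operation by an optimal transport map. *Found. Comput. Math.* 25, 2025.
- Cazelles, E., Pauwels, E., and Portales, L. Statistical estimation of Monge transport maps via Brenier potentials. arXiv:2604.22366, 2026.
- Ford, W. Quantitative stability, coercivity and uniqueness of optimal transport plans. arXiv:2609.35574, 2026.
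- Gigli, N. On Hölder continuity-in-time of the optimal transport map towards measures along a curve. *Proc. Edinb. Math. Soc.* 54, 2011.
- Hütter, J.-C. and Rigollet, P. Minimax estimation of smooth optimal transport maps. *Ann. Statist.* 49, 2021.
- Last, G. and Penrose, M. *Lectures on the Poisson Process.* Cambridge University Press, 2017.
- Li, W. and Nochetto, R. H. Quantitative stability and error estimates for optimal transport plans. *IMA J. Numer. Anal.* 41, 2021.
- Makkuva, A. V., Taghvaei, A., Lee, J. D., and Oh, S. Optimal transport mapping via input convex neural networks. *ICML*, 2020. arXiv:1908.10962.
- Mérigot, Q. Sharp stability of Brenier maps via quantitative regularity of potentials. hal-05616391, 2026.
- Ota, H. Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233, 2026.
- Pisier, G. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
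- Ruan, Y. Sharp conditioning and quantitative stability of optimal transport. arXiv:2610.07577, 2026.
- Stein, E. M. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory.* Princeton University Press, 1970.
- Villani, C. *Topics in Optimal Transportation.* AMS, 2003.
- Villani, C. *Optimal Transport: Old and New.* Springer, 2009.
- Wang, S. and Wang, X. Quantitative stability of optimal transport via regularization. arXiv:2610.09640, 2026.
- Zador, P. L. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inform. Theory* 28, 1982.

## A Proof of Theorem 3.1

Let $n\in[1,\infty]$ be the exponent conjugate to $m$. Then $2n$ is conjugate to $p$. Fix $t_0\in(0,1/(2\rho)]$, where $t_0=\infty$ is allowed if $\rho=0$.

### A.1 The diffusion

Let $dY_t=-\nabla V(Y_t)\,dt+\sqrt2\,dB_t$, where $Y_0\sim Q$ is independent of the Brownian motion $B$. We use the following standard facts (Bakry et al., 2014).

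The process does not explode, and it is stationary and reversible. Its semigroup $H_t$ has a smooth positive kernel and is self-adjoint on $L^2(Q)$. Its Dirichlet form is $\mathbb E_Q|\nabla v|^2$, with domain $\{v:\ v,|\nabla v|\in L^2(Q)\}$. Differentiating $\|H_t\mathbf 1_A\|_2^2$ in $t$ gives, for every Borel set $A$,

$$\int_0^\infty\|\nabla H_t\mathbf 1_A\|_2^2\,dt\le\tfrac12Q(A). \tag{4}$$

Since $\nabla^2V\succeq-\rho I$, the reverse logarithmic Sobolev inequality holds (Bakry et al., 2014, Theorem 5.5.2). For bounded $v\ge0$, it reads

$$\frac{1-e^{-2\rho t}}{2\rho}\,\frac{|\nabla H_tv|^2}{H_tv}\le H_t(v\log v)-H_tv\,\log H_tv .$$

The first factor equals $t$ when $\rho=0$, and it is at least $t/2$ for $t\le t_0$. Thus $h=H_t\mathbf 1_A$ satisfies

$$\sqrt t\,|\nabla h|\le h\sqrt{2\log(1/h)}\le1,\qquad 0<t\le t_0. \tag{5}$$

A *time profile* is a Borel function $\tau:\mathbb R^d\to[0,\infty)$ that takes finitely many values, is at most $t_0$, and is not almost everywhere zero. Inside expectations over the process, $\tau$ stands for $\tau(Y_0)$. Put

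$$h_t=H_t\mathbf 1_{\{\tau>t\}},\qquad W=\int_0^\infty h_t\,dt .$$

By (5), $W$ is bounded and Lipschitz. By reversibility, it is the occupation density of the process:

$$\mathbb E\int_0^\tau v(Y_s)\,ds=\mathbb E_Q[Wv]\qquad\text{for }v\in L^1(Q). \tag{6}$$

Now let $v$ be a finite convex function with $\nabla v\in L^2(Q)$. Convexity and the second moment of $Q$ give $v\in L^1(Q)$. For every bounded Lipschitz $\chi\ge0$,

$$\int\chi q\,d\Delta v=-\mathbb E_Q\langle\nabla\chi,\nabla v\rangle+\mathbb E_Q\big[\chi\langle\nabla V,\nabla v\rangle\big]. \tag{7}$$

For compactly supported $\chi$ this follows from the definition of $\Delta v$. In general, multiply $\chi$ by cutoffs that increase to $1$ and whose gradients tend uniformly to $0$. Then use monotone convergence on the left and dominated convergence on the right.

We also have

$$\mathbb E_Q\big[\mathbf 1_A(H_tv-v)\big]=-\int_0^t\mathbb E_Q\langle\nabla H_s\mathbf 1_A,\nabla v\rangle\,ds .$$

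This holds by the spectral theorem for the bounded truncations of $v$, which lie in the form domain, and it passes to the limit by (5). Summing over the level sets of $\tau$ gives $\mathbb E[v(Y_\tau)-v(Y_0)]=-\mathbb E_Q\langle\nabla W,\nabla v\rangle$. With (6) and (7), we obtain Dynkin's formula

$$\mathbb E[v(Y_\tau)-v(Y_0)]=\int Wq\,d\Delta v-\mathbb E\int_0^\tau\langle\nabla V,\nabla v\rangle(Y_s)\,ds. \tag{8}$$

### A.2 A slowly varying majorant of the occupation density

For $n<\infty$ and a time profile $\tau$, define

$$\Phi=\Big(\int_0^\infty nt^{n-1}h_t\,dt\Big)^{1/n}.$$

**Lemma A.1.** *There is a universal constant $M>1$ such that the following hold for all $n\in[1,\infty)$.*

1. *For every time profile $\tau$, the function $\Phi$ is bounded and Lipschitz, $W\le\Phi$, and $\|\Phi\|_n=\|\tau\|_n$.*
2. *For every time profile $\sigma$, there is a $\lambda\in[1/M,1]$ such that the function $\Phi$ associated with $\tau=\lambda\sigma$ satisfies $\|\nabla\Phi\|_{2n}\le\frac14\|\tau\|_n^{1/2}$.*

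*Proof.* Since $0\le h_t\le1$,

$$W^n=\int_0^\infty n\Big(\int_0^th_s\,ds\Big)^{n-1}h_t\,dt\le\Phi^n\le(\max\tau)^n .$$

Since $\mathbb E_Qh_t=Q(\tau>t)$, we have $\|\Phi\|_n=\|\tau\|_n$. Positivity of the kernel gives $\Phi>0$. By (5) we may differentiate under the integral, so $\Phi$ is $C^1$.

*A pointwise gradient bound.* Fix a point of $\mathbb R^d$ and evaluate all functions there. After differentiating $\Phi^n$, substitute $t=\Phi x^{1/n}$, so that $nt^{n-1}dt=\Phi^n\,dx$. Regard $h=h_t$ and $k=\sqrt t\,|\nabla h_t|$ as functions of $x\in(0,\infty)$. Then

$$\int_0^\infty h\,dx=1,\qquad |\nabla\Phi|\le\frac{\sqrt\Phi}{n}\int_0^\infty x^{-1/(2n)}k\,dx. \tag{9}$$

For any $\gamma\in(0,1]$,

$$h\sqrt{2\log(1/h)}\le h\sqrt{2\log(1/\gamma)}+h\sqrt{2\log_+(\gamma/h)}\le h\sqrt{2\log(1/\gamma)}+\gamma .$$

Take $\gamma=\min\{1,x^{-2}\}$. By (5), and because $h_t=0$ for $t>t_0$,

$$k\le2h\sqrt{\log_+x}+\min\{1,x^{-2}\}. \tag{10}$$

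We have $x^{-1/(2n)}\sqrt{\log_+x}\le\sqrt{n/e}$ and $\int_0^\infty x^{-1/(2n)}\min\{1,x^{-2}\}\,dx\le8/3$. Hence (9) and (10) give

$$|\nabla\Phi|\le4\sqrt{\Phi/n}.$$

This completes part 1. It also proves part 2 for $n\ge256$, with $\lambda=1$.

*Choosing the scale.* Let $1\le n\le256$ and $a\in(0,1)$. By (10), the part of the last integral in (9) outside $[a,1/a]$ is at most

$$2\sqrt a+a+2\sup_{x\ge1/a}x^{-1/512}\sqrt{\log x}.$$

Fix a universal $a$ for which this is at most $1/8$. On the remaining interval, Hölder's inequality and $k\le1$ give

$$\int_a^{1/a}x^{-1/(2n)}k\,dx\le a^{-1}\Big(\int_0^\infty k^{2}\,dx\Big)^{1/(2n)}.$$

Returning to the variable $t$, we get

$$|\nabla\Phi|\le\tfrac18\sqrt\Phi+a^{-1}\Big(\int_0^\infty nt^n|\nabla h_t|^2\,dt\Big)^{1/(2n)}.$$

Apply this to $\tau=\lambda\sigma$, take $L^{2n}(Q)$ norms, and substitute $t=\lambda s$. The result is

$$\|\nabla\Phi\|_{2n}\le\tfrac18\|\tau\|_n^{1/2}+a^{-1}J(\lambda)^{1/(2n)},\qquad J(\lambda)=\lambda^{n+1}\int_0^\infty ns^n\big\|\nabla H_{\lambda s}\mathbf 1_{\{\sigma>s\}}\big\|_2^2\,ds .$$

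By Tonelli's theorem and (4),

$$\int_0^1\frac{J(\lambda)}{\lambda^n}\,\frac{d\lambda}\lambda\le\frac12\int_0^\infty ns^{n-1}Q(\sigma>s)\,ds=\frac12\|\sigma\|_n^n .$$

Therefore some $\lambda\in[1/M,1]$ has $J(\lambda)\le\|\lambda\sigma\|_n^n/\log M$. With $\log M=(8/a)^{512}$, this gives $a^{-1}J(\lambda)^{1/(2n)}\le\frac18\|\tau\|_n^{1/2}$, as required. ∎

Part 1 implies $\|W\|_n\le\|\tau\|_n$, which is also clear for $n=\infty$. By (6) and Hölder's inequality, every $Z\in L^{2m}(Q)$ satisfies

$$\mathbb E\int_0^\tau|Z(Y_s)|^2ds\le\|\tau\|_n\|Z\|_{2m}^2,\qquad \mathbb E\int_0^\tau|Z(Y_0)|^2ds\le\|\tau\|_n\|Z\|_{2m}^2. \tag{11}$$

Define the seminorm

$$\omega(Z,t_0)=\sup_\tau\Big(\frac1{\|\tau\|_n}\,\mathbb E\int_0^\tau|Z(Y_s)-Z(Y_0)|^2ds\Big)^{1/2},$$

where the supremum runs over time profiles. By (11), $\omega(Z,t_0)\le2\|Z\|_{2m}$.

### A.3 From the gap to the error

**Step 1: replacing the potential.** Let $\phi$ be a Brenier potential from $Q$ to $\bar P$. Both $\phi$ and $g_0$ are finite on $\mathbb R^d$, because $q>0$ everywhere. We have

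$$\mathbb E_{\bar P}\phi^*+\mathbb E_Q\phi=\mathbb E\langle Y,\nabla\phi(Y)\rangle\le\mathbb E_{\bar P}f+\mathbb E_Qf^* .$$

By (2), the gap of $(\phi^*,S)$ is at most $\epsilon$. Write $D=D_{\phi^*}$ and

$$r=\max\{|S-T|,\ |\nabla\phi-T|\}.$$

Since $\nabla\phi(Y)\sim\bar P$, we have $\|r\|_{2m}\le2(\|S\|_{2m}+\|T\|_{2m})$.

**Step 2: growth along the diffusion.** Fix a time profile $\tau$. Let $X'$ be whichever of $S(Y_0)$ and $\nabla\phi(Y_0)$ is farther from $T(Y_0)$. Put $X=X'$ if $\langle X'-T(Y_0),B_\tau\rangle>0$, and $X=T(Y_0)$ otherwise. Given $Y_0$, the vector $B_\tau$ is centered Gaussian with covariance $\tau I$. Hence

$$\mathbb E\langle X,\sqrt2B_\tau\rangle=\pi^{-1/2}\,\mathbb E_Q[r\sqrt\tau].$$

Moreover $\mathbb E D(X,Y_0)\le\epsilon$, because $D\ge0$ and $D(\nabla\phi(y),y)=0$. The Fenchel–Young inequality gives

$$\phi(Y_\tau)-\phi(Y_0)\ge\langle X,Y_\tau-Y_0\rangle-D(X,Y_0).$$

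Take expectations, insert the equation for $Y_\tau-Y_0$, and use (8):

$$\pi^{-1/2}\,\mathbb E_Q[r\sqrt\tau]\le\epsilon+\int Wq\,d\Delta\phi+\mathbb E\int_0^\tau\big\langle\nabla V(Y_s),X-\nabla\phi(Y_s)\big\rangle\,ds. \tag{12}$$

We have $|X-\nabla\phi(Y_s)|\le r(Y_0)+|T(Y_s)-T(Y_0)|+r(Y_s)$. By the Cauchy–Schwarz inequality and (11), the last term of (12) is at most

$$\|\tau\|_n\|\nabla V\|_{2m}\big(2\|r\|_{2m}+\omega(T,t_0)\big).$$

**Step 3: comparison with the true potential.** If $n=\infty$, we use only constant profiles and set $\Phi=W=\tau$. For these, both conclusions of Lemma A.1 hold trivially with $\lambda=1$.

Since $\Delta\phi\ge0$, we may replace $W$ by $\Phi$ in (12). Applying (7) to $\phi$ and to $g_0$, and then Hölder's inequality, we find

$$\begin{aligned}\int\Phi q\,d\Delta\phi&=\int\Phi q\,d\Delta g_0+\mathbb E_Q\big[\Phi\langle\nabla V,\nabla\phi-T\rangle\big]-\mathbb E_Q\langle\nabla\Phi,\nabla\phi-T\rangle\\&\le\|\tau\|_n\big(\|\Delta g_0\|_m+\|\nabla V\|_{2m}\|r\|_{2m}\big)+\|\nabla\Phi\|_{2n}\|r\|_p .\end{aligned}$$

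Set $K_0=\|\Delta g_0\|_m+\|\nabla V\|_{2m}\big(3\|r\|_{2m}+\omega(T,t_0)\big)$. We have proved

$$\pi^{-1/2}\,\mathbb E_Q[r\sqrt\tau]\le\epsilon+K_0\|\tau\|_n+\|\nabla\Phi\|_{2n}\|r\|_p. \tag{13}$$

**Step 4: absorption.** We may assume $\|r\|_p>0$. By duality, there is a simple function $\xi\ge0$ with $\|\xi\|_{2n}\le1$ and $\mathbb E_Q[\xi r]\ge\frac34\|r\|_p$. If $p=1$, take $\xi=1$. For $z>0$ put $\sigma=\min\{z^2\xi^2,t_0\}$. Then $\|\sigma\|_n\le z^2$ and $\sqrt\sigma\ge z\xi-z^2\xi^2/\sqrt{t_0}$, so

$$\mathbb E_Q[r\sqrt\sigma]\ge\tfrac34z\|r\|_p-z^2\|r\|_m/\sqrt{t_0}.$$

Apply (13) to $\tau=\lambda\sigma$, with $\lambda$ from Lemma A.1, and divide by $\sqrt\lambda$. Since $\pi^{-1/2}\ge\frac12$ and $1/M\le\lambda\le1$,

$$\tfrac38z\|r\|_p\le\sqrt M\,\epsilon+\big(K_0+\|r\|_m/\sqrt{t_0}\big)z^2+\tfrac14z\|r\|_p .$$

This holds for every $z>0$. Therefore

$$\|r\|_p^2\le256\sqrt M\,\big(K_0+\|r\|_m/\sqrt{t_0}\big)\,\epsilon. \tag{14}$$

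Take $t_0=1/(2\rho)$. The bounds $|S-T|\le r$, $\omega(T,t_0)\le2\|T\|_{2m}$ and $\|r\|_m\le\|r\|_{2m}\le2(\|S\|_{2m}+\|T\|_{2m})$ turn (14) into (3). ∎

## B Proof of Theorem 3.5

### B.1 The upper bound

We may assume $\|\Delta g_0\|_m<\infty$. We first check that $\omega(T,t_0)\to0$ as $t_0\to0$. For a bounded continuous $Z$, Hölder's inequality gives

$$\omega(Z,t_0)^{2m}\le\mathbb E\sup_{s\le t_0}|Z(Y_s)-Z(Y_0)|^{2m},$$

which tends to $0$ by continuity of the paths. Such $Z$ are dense in $L^{2m}(Q)$, because $m<\infty$. The claim follows from $\omega(T,t_0)\le\omega(Z,t_0)+2\|T-Z\|_{2m}$.

Fix $t_0$, and consider any sequence of admissible pairs with $\epsilon\to0$ and $\|S-T\|_{2m}\to0$. By (14), $\nabla\phi\to T$ in $Q$-measure. Also

$$\|\nabla\phi\|_{2m}^{2m}=\tfrac12\big(\|S\|_{2m}^{2m}+\|T\|_{2m}^{2m}\big)\to\|T\|_{2m}^{2m}.$$

Convergence in measure and convergence of the norms imply $\nabla\phi\to T$ in $L^{2m}(Q)$. Hence $\|r\|_{2m}\to0$, and the factor in parentheses in (14) tends to $\|\Delta g_0\|_m+\|\nabla V\|_{2m}\,\omega(T,t_0)$. Letting $t_0\to0$ gives $\kappa_p\le256\sqrt M\,\|\Delta g_0\|_m$.

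For $p=1$, take any $K>\|\Delta g_0\|_1$. If $t_0$ is small enough, then eventually $K_0\le K$ and $\epsilon/K\le t_0$ along the sequence. If $\epsilon=0$, then $r=0$ by (14). Otherwise (13) with the constant profile $\tau=\epsilon/K$ gives $\|r\|_1^2\le4\pi K\epsilon$. This proves part 1.

### B.2 The lower bound from the absolutely continuous part

We use Alexandrov's theorem in the following form (Villani, 2009, Theorems 14.1 and 14.25). For almost every $z$ there is a symmetric matrix $A(z)\succeq0$ such that

$$\sup_{x\in\partial g_0(z+h)}|x-T(z)-A(z)h|=o(|h|), \tag{15}$$

and $\operatorname{tr}A$ is the density of the absolutely continuous part of $\Delta g_0$. We prove that

$$\kappa_p\ge\frac1{\pi e}\|\operatorname{tr}A\|_m. \tag{16}$$

**Reduction to a compact set.** By the area formula, $T$ maps the set where (15) holds and $\det A=0$ into a Lebesgue null set. By the hypothesis on $P$, almost every point of that set is therefore sent to an atom. There are countably many atoms, and $A=0$ almost everywhere on each level set of $T$. Hence almost everywhere either $A=0$ or $A\succ0$.

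By the theorems of Lusin and Egorov, $\{A\succ0\}$ is exhausted, up to a null set, by increasing compact sets $F$ on which $T$ and $A$ are continuous and (15) is uniform. Fix such an $F$ of positive measure, and put

$$b=(\operatorname{tr}A)^m,\qquad I=\int_Fb\,dQ .$$

It suffices to show $\kappa_p\ge I^{1/m}/(\pi e)$. Below, $t\to0$ with $F$ fixed, and all error terms are uniform in $z\in F$.

**Raised tangent planes.** For $z\in F$ define

$$\ell_z(y)=g_0(z)+\langle T(z),y-z\rangle+\tfrac12t^2(d+2)b(z),\qquad C_z=\{\ell_z>g_0\}.$$

Let $L_z=\sqrt{(d+2)b(z)}\,A(z)^{-1/2}$, and write $y=z+tL_zv$. For $|v|\le2$, (15) and its integrated form give

$$\begin{aligned}\ell_z(y)-g_0(y)&=\tfrac12t^2(d+2)b(z)\big(1-|v|^2+o(1)\big),\\ T(y)-T(z)&=t\sqrt{(d+2)b(z)}\,A(z)^{1/2}v+o(t).\end{aligned} \tag{17}$$

The set $C_z$ is convex and contains $z$. In the variable $v$ it therefore lies between the balls of radii $1-o(1)$ and $1+o(1)$. Let $\nu_z$ be the volume of the ellipsoid $\{tL_zv:|v|\le1\}$.

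Let $\Pi$ be a Poisson process on $F$ with intensity $dz/(2\nu_z)$. It is almost surely finite. Put

$$g=\max\Big\{g_0,\ \max_{z\in\Pi}\ell_z\Big\},\qquad f=g^* .$$

Uniformly over realizations, $0\le g-g_0=O(t^2)$, and $|\nabla g-T|=O(t)$ almost everywhere. In particular, $(f,g)$ is feasible in (1). We have $\epsilon_1=0$, and $f\le g_0^*$ gives $\epsilon\le\mathbb E_Q[g-g_0]$.

**The gap.** Let $U$ be uniform in the unit ball, so that $\mathbb E(1-|U|^2)=2/(d+2)$. Bound the maximum by a sum, and use (17) and the continuity of $q$:

$$\mathbb E_\Pi\,\epsilon\le\int_F\frac{dz}{2\nu_z}\int(\ell_z-g_0)_+\,dQ=\big(\tfrac12+o(1)\big)t^2I. \tag{18}$$

**The error.** Fix $y$. All points $z\in F$ with $y\in C_z$ are within $O(t)$ of each other. Since $z\mapsto L_z$ is uniformly continuous, they lie in an ellipsoid centered at $y$ whose volume is $(1+o(1))\nu_z$ for each of them. The number of $z\in\Pi$ with $y\in C_z$ is thus Poisson with mean at most $\frac12+o(1)$, uniformly in $y$.

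At almost every point covered by exactly one set $C_z$ with $z\in\Pi$, we have $\nabla g=T(z)$. The Mecke formula (Last & Penrose, 2017, Chapter 4) states that, for measurable $\Psi\ge0$,

$$\mathbb E_\Pi\sum_{z\in\Pi}\Psi(z,\Pi\setminus\{z\})=\int_F\mathbb E_\Pi\Psi(z,\Pi)\,\frac{dz}{2\nu_z}.$$

It follows that

$$\mathbb E_\Pi\|\nabla g-T\|_p^p\ge\big(e^{-1/2}-o(1)\big)\int_F\frac{dz}{2\nu_z}\int_{C_z}|T(y)-T(z)|^p\,dQ(y).$$

Concavity of the square root, applied in an eigenbasis of $A$, gives $\mathbb E|A^{1/2}U|\ge\sqrt{\operatorname{tr}A}\;\mathbb E|U_1|$. The variable $U_1$ has the law of one coordinate of a uniform point on the unit sphere of $\mathbb R^{d+2}$. Writing a standard Gaussian vector of $\mathbb R^{d+2}$ in polar coordinates then gives $\mathbb E|U_1|\ge\sqrt{2/(\pi(d+2))}$. Finally, $(b\operatorname{tr}A)^{p/2}=b$, because $(m+1)p/2=m$. By (17) and Jensen's inequality,

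$$\mathbb E_\Pi\|\nabla g-T\|_p^p\ge\frac{1-o(1)}{2\sqrt e}\Big(\frac2\pi\Big)^{p/2}t^pI. \tag{19}$$

**Comparison.** Let $k>\kappa_p$. For small $t$, every realization satisfies $\|\nabla g-T\|_p^2\le k\epsilon$. As $p\le2$, Jensen's inequality gives $\mathbb E_\Pi\|\nabla g-T\|_p^p\le(k\,\mathbb E_\Pi\epsilon)^{p/2}$. Insert (18) and (19) and let $t\to0$:

$$k\ge\frac4\pi(2\sqrt e)^{-2/p}I^{2/p-1}\ge\frac{I^{1/m}}{\pi e}.$$

This proves (16). Since $\pi e<12$, part 2 follows when $\Delta g_0$ has no singular part.

### B.3 The lower bound from the singular part

Now let $P$ have bounded support, so that $g_0$ is Lipschitz, and let $\Delta g_0$ have a nonzero singular part. For $h\in\mathbb R^d$ take $g=g_0(\cdot+th)$ and $f=g^*$. Then $\nabla g\to T$ in $L^{2m}(Q)$ as $t\to0$, by bounded convergence.

With $j(t)=\mathbb E\,g_0(Y+th)$, the gap is $\epsilon=j(t)-j(0)-tj'(0)$. We have $j'(t)=\int\langle h,T(y)\rangle\,q(y-th)\,dy$. Since $T$ is bounded and $q\in W^{1,1}(\mathbb R^d)$, the function $j$ is $C^2$. Write the Hessian measure as $D^2g_0=N\,\Delta g_0$, where $N\succeq0$ and $\operatorname{tr}N=1$. Integration by parts as in (7) gives

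$$\epsilon=\frac{t^2}2\int\langle Nh,h\rangle\,q\,d\Delta g_0+o(t^2). \tag{20}$$

Suppose $p>1$. If $\kappa_p$ were finite, (20) would give $\|T(\cdot+th)-T\|_p=O(t)$ for every $h$. Since $q$ is locally bounded below, $T$ would belong to $W^{1,p}_{\rm loc}$, and $\Delta g_0$ would have no singular part. Hence $\kappa_p=\infty$, as required.

Suppose $p=1$. The difference quotients $(T(\cdot+th)-T)/t$ converge in distributions to $Nh\,\Delta g_0$. Lower semicontinuity of the total variation, weighted by the continuous function $q$, gives

$$\liminf_{t\downarrow0}\frac{\|\nabla g-T\|_1}t\ge\int|Nh|\,q\,d\Delta g_0 .$$

Together with (20), this shows that for all $h$,

$$2\Big(\int|Nh|\,q\,d\Delta g_0\Big)^2\le\kappa_1\int\langle Nh,h\rangle\,q\,d\Delta g_0. \tag{21}$$

Alberti's theorem (1993) states that the matrix density of the derivative of a locally BV map has rank one almost everywhere with respect to the singular part of that derivative. Thus $N$ is a rank-one orthogonal projection almost everywhere for the singular part of $\Delta g_0$.

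Let $\theta$ be the fraction of $\|\Delta g_0\|_1$ carried by this singular part, and average (21) over $h\sim\mathcal N(0,I_d)$. We have $\mathbb E\langle Nh,h\rangle=1$ everywhere, and $\mathbb E|Nh|=\sqrt{2/\pi}$ on the singular part. By Jensen's inequality, $\kappa_1\ge\frac4\pi\theta^2\|\Delta g_0\|_1$. Combining this with (16),

$$\kappa_1\ge\max\Big\{\frac{4\theta^2}\pi,\ \frac{1-\theta}{\pi e}\Big\}\|\Delta g_0\|_1\ge\frac1{12}\|\Delta g_0\|_1 .$$

For the last step, use the first entry if $\theta\ge0.26$ and the second otherwise. ∎

## C Further discussion of related work

Theorem 2.1 builds on Hütter & Rigollet (2021), who assume Hessian bounds on the candidate potential. Berman (2021) proves gradient estimates in which only one of two potentials is regular. His regular case rests on uniform convexity of that potential, and the constants are not dimension-free.

The worst-case estimates of Mérigot (2026), Cazelles et al. (2026) and Ford (2026) descend from the bounds of Carlier et al. (2025) on the oscillation of subgradients. Ruan (2026) determines the sharp worst-case modulus for feasible plans over classes defined by density and moment constraints. Sharpness in these works refers to a class of problems, whereas Theorem 3.5 concerns each fixed pair $(P,Q)$.

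The closest method is that of Wang & Wang (2026). They regularize a Brenier potential at a single scale, by a Moreau envelope or the heat flow, and integrate by parts against a source density of bounded variation. For feasible plans this gives the square-root rate, with constants polynomial in the dimension for isotropic log-concave sources. Our argument for $p=1$, where the time profile is constant, is of the same kind. The linear rate for $p>1$ comes from letting the time depend on the starting point and from Lemma A.1.

Several ingredients are classical. The use of (4) to find a good scale is a Littlewood–Paley argument (Stein, 1970). The random construction in Appendix B.2 is modeled on random quantizers (Zador, 1982). The rotation in Proposition 3.6 is the Maurey–Pisier device (Pisier, 1986). That proposition is also related to stability bounds for near-maximizers of Gaussian processes (Block et al., 2022; Ota, 2026), since $S(Y)$ and $T(Y)$ both nearly maximize $x\mapsto\langle x,Y\rangle-f(x)$.
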